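# A short convergence proof for Nedzhibov's family of multi-point iterative methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nedzhibov's two-parameter family of methods for nonlinear systems contains Jarratt's method. Near a zero of a $C^4$ function with invertible Jacobian, every member converges with order at least three, and Jarratt's member with order at least four. We give a short proof of this theorem. It consists of two Taylor formulas centred at the current iterate and one subtraction, and no inverse matrix is differentiated or expanded. Examples show that these orders cannot be raised under the same hypotheses.

*MSC:* 65H10

*Keywords:* Nonlinear system; Iterative method; Order of convergence; Chebyshev–Halley family; Jarratt's method

## 1. Introduction

Let $F:V\subset\mathbb R^n\to\mathbb R^n$ be smooth, and let $\alpha$ be a solution of

$$F(x)=0$$

at which $F'$ is invertible. An iteration $x^{(k+1)}=\varphi(x^{(k)})$ for finding $\alpha$ has *order (at least) $p$* if $\|\varphi(x)-\alpha\|\le C\|x-\alpha\|^p$ for some constant $C$ and all $x$ near $\alpha$.

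For $n=1$, a classical source of third-order methods is the Chebyshev–Halley family [1,2],

$$\varphi(x)=x-\left(1+\frac12\,\frac{T_F(x)}{1-\lambda T_F(x)}\right)\frac{F(x)}{F'(x)},\qquad T_F(x)=\frac{F(x)F''(x)}{F'(x)^2}.$$

Nedzhibov, Hasanov and Petkov [3] replaced $F''$ by a difference quotient of $F'$, with a step governed by a second parameter $\beta$. The order remains three, and it rises to four for $(\lambda,\beta)=(1,\frac23)$, which is Jarratt's method [4]. Nedzhibov [5, Theorem 4] extended this result to systems. That theorem is the subject of this note.

The proof in [5] expands the iteration about the root. It computes three derivatives of the Newton correction and two derivatives of a quotient of Jacobians, multiplies the resulting series, and then eliminates the derivatives of $F'(x)^{-1}$. A common alternative, also centred at the root, writes $F'(x)^{-1}$ as a series in $x-\alpha$; see [6] and, for a recent treatment of Halley's method, [7]. In [8,9], the orders of Jarratt-type methods are obtained in Banach spaces without Taylor series, under assumptions on three derivatives.

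Closest to our approach are the semilocal analyses of Argyros, Chen and Qian [10], for Jarratt's method, and of Ezquerro and Hernández [11], for $\lambda=1$. They view the method as a corrected Newton step and work from the current iterate. They represent the new residual by integrals and control the iterates through auxiliary scalar sequences, which also yields the existence of a root. A residual expansion at the current iterate is used in [12] for a scalar variant of Jarratt's method.

We keep the corrected Newton step of [10,11] and clear the denominator as in [5]. We then expand the equation $F(\alpha)=0$ about the current iterate, as in the textbook proof for Newton's method. The saving comes from leaving the error of the Newton step as an unknown. It satisfies an approximate linear equation that we never need to solve, because comparing it with the equation for the correction already gives both orders.

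## 2. The main results

Fix real numbers $\lambda$ and $\beta\ne0$. The family of [5] is

$$\varphi(x)=x-h-\tfrac12(I-\lambda T)^{-1}Th, \tag{1}$$

where

$$h=F'(x)^{-1}F(x),\qquad T=\frac1\beta\Bigl(I-F'(x)^{-1}F'(x-\beta h)\Bigr).$$

This is formula (8) of [5], whose matrix $G(x)$ equals $\beta T$.

We write $U(\alpha,\varepsilon)$ for the open ball with centre $\alpha$ and radius $\varepsilon$. Arguments of multilinear maps are written side by side. Thus, if $A$ is bilinear, then $Auv$ is a vector and $Au$ is the matrix of $v\mapsto Auv$. We use Taylor's formula in the following standard form (see [13]).

**Lemma 1.** *Let $g$ be a vector- or matrix-valued $C^m$ function on an open ball, $m\ge1$, and let $g^{(m)}$ have Lipschitz constant $M$. If $x$ and $x+v$ lie in the ball, then*

$$\Bigl\|g(x+v)-\sum_{j=0}^m\frac1{j!}\,g^{(j)}(x)v^j\Bigr\|\le\frac{M\|v\|^{m+1}}{(m+1)!}.$$

**Theorem 2** (Nedzhibov [5])**.** *Let $F:V\to\mathbb R^n$ be of class $C^4$ on an open set $V\subset\mathbb R^n$. Suppose that $F(\alpha)=0$ and $F'(\alpha)$ is invertible for some $\alpha\in V$. Given real $\lambda$ and $\beta\neq0$, there is an $\varepsilon>0$ such that the iteration (1), started anywhere in $U(\alpha,\varepsilon)$, is well defined and converges to $\alpha$ with order at least*

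(i) $p=3$, *if* $(\lambda,\beta)\ne(1,\frac23)$;

(ii) $p=4$, *if* $(\lambda,\beta)=(1,\frac23)$.

**Proof.** Work in a ball about $\alpha$, contained in $V$, on which $F'(x)^{-1}$ exists and is bounded, as are $F',\dots,F^{(4)}$. Put

$$e=x-\alpha,\qquad d=e-h,\qquad A=F'(x)^{-1}F''(x),\qquad B=F'(x)^{-1}F'''(x).$$

Thus $d$ is the error after a Newton step, and $A$ and $B$ are symmetric and uniformly bounded. Let $O_k$ denote any quantity whose norm is at most a constant times $\|e\|^k$ for all $x$ near $\alpha$. Since $F(\alpha)=0$, we have $h=O_1$, so $x-\beta h$ lies in the ball when $x$ is near $\alpha$.

Apply Taylor's formula at $x$ to $F(x-e)=0$ and to $F'(x-\beta h)$. After multiplication by $F'(x)^{-1}$, the two formulas read

$$d=\tfrac12Aee-\tfrac16Beee+O_4, \tag{2}$$

$$T=Ah-\tfrac\beta2Bhh+O_3. \tag{3}$$

By (2), $d=O_2$. Substituting $e=h+d$ in (2) therefore gives

$$d=\tfrac12Ahh+Ahd-\tfrac16Bhhh+O_4. \tag{4}$$

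By (3), $T=O_1$. Hence, for $x$ near $\alpha$, we have $\|\lambda T\|\le\frac12$, the matrix $I-\lambda T$ has an inverse of norm at most $2$, and $\varphi(x)$ is defined. Now (1), (3) and (4) yield

$$\begin{aligned}(I-\lambda T)(\varphi(x)-\alpha)&=d-\tfrac12Th-\lambda Td\\&=(1-\lambda)\,Ahd+\Bigl(\frac\beta4-\frac16\Bigr)Bhhh+O_4.\end{aligned} \tag{5}$$

The right-hand side is always $O_3$, and it is $O_4$ when $\lambda=1$ and $\beta=\frac23$. So $\|\varphi(x)-\alpha\|\le C\|x-\alpha\|^p$ on some ball $U(\alpha,\varepsilon)$. Decrease $\varepsilon$ until $C\varepsilon^{p-1}\le\frac12$. Each step then at least halves the distance to $\alpha$, so the iterates stay in the ball and converge with order at least $p$. □

The error equation that ends the proof in [5] also follows.

**Corollary 3.** *Under the hypotheses of Theorem 2, let $A_*$ and $B_*$ be the values of $A$ and $B$ at $\alpha$. Then*

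$$\varphi(x)-\alpha=\frac{1-\lambda}{2}\,A_*e\,(A_*ee)+\frac{3\beta-2}{12}\,B_*eee+O(\|e\|^4). \tag{6}$$

**Proof.** In (5), use $T(\varphi(x)-\alpha)=O_4$, $h=e+O_2$ and $d=\frac12Aee+O_3$. Since $A$ and $B$ are $C^1$ functions of $x$, we also have $A=A_*+O_1$ and $B=B_*+O_1$. □

**Remark.** The fourth derivative served only to make $F'''$ Lipschitz, and the dimension played no part. Both proofs therefore apply to a $C^3$ map between Banach spaces, provided that $F'''$ is Lipschitz near the zero $\alpha$ and $F'(\alpha)$ has a bounded inverse. For earlier results under hypotheses on three derivatives, see [8,9].

### 2.1. Particular cases of the family (1)

With $y=x-\beta h$, the four methods singled out in [5] are as follows.

| $(\lambda,\beta)$ | $x-\varphi(x)$ | Order |
|---|---|---|
| $(\frac12,1)$ | $2\,(F'(x)+F'(y))^{-1}F(x)$ | 3 |
| $(\frac12,\frac12)$ | $F'(y)^{-1}F(x)$ | 3 |
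| $(0,-\frac12)$ | $F'(x)^{-1}F'(y)\,h$ | 3 |
| $(1,\frac23)$ | $\frac12\,(3F'(y)-F'(x))^{-1}(3F'(y)+F'(x))\,h$ | 4 |

The factor $2$ in the first row is missing from formula (12) of [5].

The proof explains why the last row is special. For $\beta=\frac23$, relations (3) and (4) say that the Newton error satisfies

$$(I-T)\,d=\tfrac12Th+O_4.$$

Jarratt's method drops the remainder, solves this linear system, and subtracts the solution from the Newton iterate.

## 3. Examples

For an individual $F$, the orders in Theorem 2 are necessarily lower bounds, since an affine system is solved in one step. The following examples show that they are attained for all admissible parameters and in every dimension.

Take $F(x)=(f(x_1),\dots,f(x_n))$ and $\alpha=0$. The iteration acts on each coordinate separately, so it is enough to compute the scalar iteration function $\varphi(t)$ of $f$.

**Example 1.** By (6),

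$$\varphi(t)=2(1-\lambda)\,t^3+O(t^4)\quad\text{for } f(t)=t+t^2,$$

$$\varphi(t)=\tfrac12(3\beta-2)\,t^3+O(t^4)\quad\text{for } f(t)=t+t^3.$$

If $(\lambda,\beta)\ne(1,\frac23)$, the order is exactly three for at least one of these functions.

**Example 2.** Let $(\lambda,\beta)=(1,\frac23)$ and $f(t)=t+t^4$. Then

$$d=\frac{3t^4}{1+4t^3},\qquad y=\frac t3+O(t^4),\qquad T=\frac{6(t^3-y^3)}{1+4t^3}=\frac{52}{9}t^3+O(t^6).$$

Consequently

$$\varphi(t)=d-\frac{Th}{2(1-T)}=\Bigl(3-\frac{26}9\Bigr)t^4+O(t^7)=\frac{t^4}{9}+O(t^7),$$

and the order is exactly four.

## 4. Conclusion

The local convergence theorem of [5] follows, under its original hypotheses, from the two Taylor formulas (2) and (3). The argument needs no derivatives of the iteration function, no series for an inverse matrix, no estimate of the new residual and no majorizing sequence. It treats all parameter values at once, and the conditions $\lambda=1$ and $\beta=\frac23$ appear as the vanishing of the two coefficients in (5).

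## References

[1] W. Werner, Some improvements of classical iterative methods for the solution of nonlinear equations, in: Numerical Solution of Nonlinear Equations (Bremen, 1980), Lecture Notes in Math., Springer, 1981.

[2] J.M. Gutiérrez, M.A. Hernández, A family of Chebyshev–Halley type methods in Banach spaces, Bull. Austral. Math. Soc. 55 (1997) 113–130.

[3] G.H. Nedzhibov, V.I. Hasanov, M. Petkov, On some families of multi-point iterative methods for solving nonlinear equations, Numer. Algorithms 42 (2006) 127–136.

[4] P. Jarratt, Some fourth order multipoint iterative methods for solving equations, Math. Comp. 20 (1966) 434–437.

[5] G.H. Nedzhibov, A family of multi-point iterative methods for solving systems of nonlinear equations, J. Comput. Appl. Math. 222 (2008) 244–250.

[6] M. Grau-Sánchez, À. Grau, J.L. Díaz-Barrero, On computational order of convergence of some multi-precision solvers of nonlinear systems of equations, arXiv:1106.0994 (2011).

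[7] S. Yoshizawa, Halley's method for rectangular matrix variables and the matrix Schwarzian derivative, arXiv:2609.06592 (2026).

[8] S. George, A. Kunnarath, R. Sadananda, P. Jidesh, I.K. Argyros, On obtaining order of convergence of Jarratt-like method without using Taylor series expansion, Comput. Appl. Math. 43 (2024), doi:10.1007/s40314-024-02767-7.

[9] I. Bate, K. Senapati, S. George, et al., Jarratt-type methods and their convergence analysis without using Taylor expansion, Appl. Math. Comput. 487 (2025) 129112.

[10] I.K. Argyros, D. Chen, Q. Qian, The Jarratt method in Banach space setting, J. Comput. Appl. Math. 51 (1994) 103–106.

[11] J.A. Ezquerro, M.A. Hernández, Avoiding the computation of the second Fréchet-derivative in the convex acceleration of Newton's method, J. Comput. Appl. Math. 96 (1998) 1–12.

[12] S. Baier, S.K. Das, S. Mukherjee, Solving $p$-adic polynomial equations using Jarratt's method, arXiv:2112.13375.

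[13] J.M. Ortega, W.C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.
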